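\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The Capacity of Multi-Way Relay Channels over Arbitrary Finite Groups with Sufficiently Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region of the $L$-user multi-way relay channel is determined for the case where the relay receives the product, in an arbitrary finite group $G$, of the users' inputs and a noise symbol, provided that $L\ge L_0(G)=O(|G|^5\log^2|G|)$. The region equals the cut-set bound for every noise distribution and every discrete memoryless downlink. For abelian $G$, no condition on $L$ is needed. The capacity is achieved by (i) decoding integer sums one digit at a time, (ii) running several abelian codes at once at different positions in the product, and (iii) letting two interleaved teams of users emulate an abelian adder. In general, some condition on $L$ is necessary. For two users and every non-solvable $G$, there is a noise distribution for which no code meets the cut-set bound, even if the users adapt their inputs to their received signals.
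\end{abstract}

\section{Introduction}
We study the multi-way relay channel (MWRC) with full data exchange. Each of $L\ge2$ users wants the messages of all the others, and the users hear only a relay.

G\"und\"uz \emph{et al.}~\cite{gunduz} introduced the Gaussian MWRC and bounded its capacity. Ong, Johnson, and Kellett~\cite{source,ojk11} found the exact capacity region when all channels are adders over a finite field. Their strategy is functional-decode-forward (FDF): the users share a linear code and the relay decodes sums of messages, as in the work of K\"orner and Marton~\cite{km} and of Nazer and Gastpar~\cite{ng}. The result was later extended to arbitrary downlinks and pairwise shared messages~\cite{pairwise}, and to certain correlated sources~\cite{three,balanced}. These extensions keep the finite field uplink. The capacity is also known for noiseless uplinks when the users do not adapt to their received signals~\cite{det}.

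Outside finite fields, FDF is hampered by the lack of good codes that are closed under the channel operation. Abelian group codes can fall short of capacity~\cite{cf,sp}, which has motivated quasi group codes for computing modulo prime powers~\cite{hsp}. Structured codes over particular non-abelian groups are studied in~\cite{spna}. We know of no earlier capacity theorem for the MWRC that covers arbitrary noise on a non-abelian group.

In this paper, we replace the field by any finite group $G$ and prove two results.
\begin{itemize}
\item If $L\ge L_0(G)=O(|G|^5\log^2|G|)$, the cut-set bound is the capacity region for every noise distribution and every downlink (Theorem~\ref{thm:cap}). The construction covers all $L\ge2$ when $G$ is abelian, so it contains the main theorem of~\cite{source}.
\item If $L=2$ and $G$ is not solvable, the cut-set bound is not tight for some noise distribution (Theorem~\ref{thm:two}). This converse holds for all adaptive codes, with no limit on the number of rounds of interaction. Adaptation cannot be ignored here: it can enlarge the capacity of two-way relay channels~\cite{fy}, and our own scheme uses it.
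\end{itemize}

Sec.~\ref{model} gives the model and Sec.~\ref{ub} the upper bound. Sec.~\ref{code} builds a code for abelian adders, which Sec.~\ref{fdf} uses to obtain the capacity over arbitrary groups. Sec.~\ref{two} proves the two-user converse, and Sec.~\ref{compare} compares coding strategies.

\section{Channel Model}\label{model}
Nodes $1,\dots,L$ are the users and node $0$ is the relay. Node $i$ sends $X_i$ and receives $Y_i$. The MWRC over a finite group $G$ consists of:
\begin{itemize}
\item Uplink: $Y_0=X_1X_2\cdots X_LN_0$, where all variables lie in $G$ and $N_0$ is i.i.d.\ over time.
\item Downlink: any discrete memoryless channel $p(y_1,\dots,y_L|x_0)$, acting independently of the uplink noise.
\end{itemize}
The \emph{group downlink} is $Y_i=X_0N_i$, with independent noises in $G$. The model of~\cite{source} is the group downlink over the additive group of a field.

The messages $W_i$ are independent and uniform, with $nR_i$ bits each. At time $t\le n$, the input $X_i[t]$ is a function of $(W_i,Y_i^{t-1})$, and $X_0[t]$ is a function of $Y_0^{t-1}$. User $i$ estimates all other messages from $(W_i,Y_i^n)$. The capacity region is the closure of the set of rate tuples for which the average error probability can be made to vanish as $n\to\infty$.

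Logarithms are to base two, except for $\ln$. For $X$ with alphabet $\mathcal X$, the \emph{deficiency} is $\Delta(X)=\log|\mathcal X|-H(X)$, and likewise $\Delta(X|Y)=\log|\mathcal X|-H(X|Y)$. We put $C_i=\Delta(N_i)$, $R_i^c=\sum_{j\ne i}R_j$, and $R_{\min}=\min_jR_j$.

\section{A Capacity Upper Bound}\label{ub}
The following is the standard cut-set bound (cf.~\cite{source,pairwise}).

\begin{theorem}\label{thm:ub}
If $(R_1,\dots,R_L)$ is in the capacity region, then for some $p(x_0)$,
\begin{equation}\label{eq:region}
R_i^c\le\min\{\log|G|-H(N_0),\ I(X_0;Y_i)\},\qquad 1\le i\le L.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $W=(W_1,\dots,W_L)$. By Fano's inequality, $nR_i^c\le I(W;Y_i^n|W_i)+o(n)$. This information is at most $\sum_tI(X_0[t];Y_i[t])\le nI(X_0;Y_i)$, where $X_0$ has the time-averaged distribution. Next, write the downlink outputs as functions of the relay's inputs and independent randomness $\Theta$. Then $I(W;Y_i^n|W_i)\le I(W;Y_0^n|W_i,\Theta)\le n\log|G|-nH(N_0)$. Finally, pass to a convergent subsequence of the distributions of $X_0$.
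\end{IEEEproof}

For the group downlink, \eqref{eq:region} reads $R_i^c\le\min\{C_0,C_i\}$.

\section{A Feedback Code for Abelian Adders}\label{code}
Until Sec.~\ref{downlink}, we let the relay \emph{publish} strings to all users for free. A \emph{scheme} with $n$ channel uses has a number of rounds that does not depend on $n$, and the relay publishes a string at the end of each round. The lengths of the rounds and strings are deterministic, and each is zero or asymptotically proportional to $n$. Codes are drawn at random and are known to all nodes. We require that the error probability, averaged over the codes, vanish uniformly in the messages.

Consider finite abelian groups $\mathcal A_1,\dots,\mathcal A_s$ and a memoryless channel $p(y|z_1,\dots,z_s)$ to the relay. \emph{Stream} $j$ has two parties, and $z_j\in\mathcal A_j$ is the sum of their inputs. Two strings of equal length, one held by each party, are \emph{linked} if each can be computed from the other and the published data.

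\begin{theorem}\label{thm:code}
Let $\rho_j=I(Z_j;Y|Z_1,\dots,Z_{j-1})$ for independent uniform inputs, and let $0<\eta<1$. There is a scheme that publishes at most $n\sum_j\rho_j$ bits, and in which every stream $j$ links strings of $\lfloor(1-\eta)n\rho_j\rfloor$ bits.
\end{theorem}

The code is layered diagonally, in the manner of Foschini~\cite{foschini}, so that each digit of a sum visits every $p$-adic level of the channel input once.

\begin{IEEEproof}
By splitting streams and using the chain rule, we may assume that each $\mathcal A_j$ is cyclic of prime power order.

\emph{One stream.} Let $\mathcal A=\mathbb Z_{p^e}$ and $\rho=I(Z;Y)>0$. Use $D$ blocks of length $\ell$, and let $k=\lfloor(1-\eta/2)\ell\rho/\log p\rfloor$. The parties represent their strings as integer vectors $m_1,m_2\in[0,p^{D-e})^k$. Write
\[
m=m_1+m_2=\sum_{i=1}^{D-e+1}p^{i-1}d_i,\qquad d_i\in\{0,\dots,p-1\}^k.
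\]
For each block $b$, draw a uniform $k\times\ell$ matrix $\mathbb G_b$ and a uniform vector $q_b$ over $\mathbb Z_{p^e}$, all independently. The channel input in block $b$ will be
\begin{equation}\label{eq:window}
z_b=\lfloor p^{e-b}m\rfloor\mathbb G_b+q_b\pmod{p^e}.
\end{equation}
The relay will decode and publish $d_i$ at the end of block $i+e-1$.

To produce \eqref{eq:window}, party 2 sends $\lfloor p^{e-b}m_2\rfloor\mathbb G_b$ and party 1 sends $(\lfloor p^{e-b}m_1\rfloor+\gamma_b)\mathbb G_b+q_b$, where $\gamma_b$ is the vector of carries. We have $\gamma_b=0$ for $b\le e$. For $b>e$, an entry of $\gamma_b$ is $1$ exactly when that entry of $m\bmod p^{b-e}$ is smaller than that of $m_1\bmod p^{b-e}$. Party 1 can therefore compute $\gamma_b$ from the published digits $d_1,\dots,d_{b-e}$.

It suffices to bound the error of each decision in the ideal system where all earlier decisions are replaced by the true values. There, the $z_b$ are i.i.d.\ uniform and independent of the matrices. For $1\le l\le e$, the digits $d_1,\dots,d_{i-1}$ and a candidate $d'$ for $d_i$ determine a candidate $z'$ for $z_{i+e-l}\bmod p^l$. Give $d'$ the score
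\[
\sum_{l=1}^e\ \sum_{t\in\text{block }i+e-l}\log\frac{\Pr\{Y=y_t\mid Z\equiv z'_t\bmod p^l\}}{\Pr\{Y=y_t\mid Z\equiv z'_t\bmod p^{l-1}\}}.
\]
By the chain rule and the law of large numbers, the true score divided by $\ell$ tends to $\rho$.

For $d'\ne d_i$, the candidate in block $b=i+e-l$ differs from the truth by $p^{l-1}(d'-d_i)\mathbb G_b$ modulo $p^l$. Its lower digits are thus correct. Its $l$-th digits are i.i.d.\ uniform over all $e$ blocks, independently of the true inputs and outputs. Hence $\E\,2^{\text{score}}\le1$. By Markov's inequality and the union bound, some wrong candidate reaches the threshold $(1-\eta/4)\ell\rho$ with probability at most $2^{-\eta\ell\rho/4}$. So the relay decodes reliably as $\ell\to\infty$.

The sum $m$ links $m_1$ and $m_2$. For a large fixed $D$ and large $\ell$, the strings have at least $(1-\eta)D\ell\rho$ bits, and at most $D\ell\rho$ bits are published. A stream with $\rho=0$ sends only the $q_b$.

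\emph{Several streams.} Index $D^s$ blocks by $(b_1,\dots,b_s)$, and send them in lexicographic order with $b_1$ varying fastest. Stream $j$ runs an independent copy of the above code along each line on which only $b_j$ varies. It makes its decisions for position $b_j$ once all blocks with the current $(b_j,\dots,b_s)$ have been sent. Those blocks form complete lines of streams $1,\dots,j-1$, whose inputs the relay has therefore decoded. The inputs of the later streams are i.i.d.\ uniform in the ideal system. So the one-stream analysis applies with output $(Y,Z_1,\dots,Z_{j-1})$, and gives the rate $\rho_j$.
\end{IEEEproof}

\section{Functional-Decode-Forward over an Arbitrary Group}\label{fdf}

\subsection{Uplink}
Put $w=2|G|^3+1$ and $r=1+\lceil8|G|\ln L\rceil$. Our condition on the number of users is
\begin{equation}\label{eq:L}
L-1\ge2r^2(2w+4).
\end{equation}
It holds for all $L\ge L_0(G)$, for some $L_0(G)=O(|G|^5\log^2|G|)$.

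We first show that two interleaved teams can emulate an abelian adder. The commutator device is that of Maurer and Rhodes~\cite{mr} and Barrington~\cite{barrington}.

\begin{lemma}\label{lem:team}
There are an abelian group $\mathcal A$, a bijection $\phi:\mathcal A\to G$, and maps $f_i,f'_i:\mathcal A\to G$ such that
\[
\phi(x+y)=f_1(x)f'_1(y)\cdots f_w(x)f'_w(y)\qquad\text{for all }x,y\in\mathcal A.
\]
\end{lemma}

\begin{IEEEproof}
Let $G'$ be the commutator subgroup and $\mathcal A=(G/G')\times\mathbb Z_{|G'|}$. Choose a bijection $\phi$ such that $\phi(x)G'$ is the first component of $x$. Then $\phi(x+y)=\omega(x,y)\phi(x)\phi(y)$ with $\omega(x,y)\in G'$.

Fix $(x_0,y_0)$ and $\alpha,\beta\in G$. Let $f$ equal $\alpha$ at $x_0$, let $f'$ equal $\beta$ at $y_0$, and let both equal $1$ elsewhere. Then $f(x)f'(y)f(x)^{-1}f'(y)^{-1}$ equals $\alpha\beta\alpha^{-1}\beta^{-1}$ at $(x_0,y_0)$ and $1$ elsewhere. Each of the $|G|^2$ values of $\omega$ is a product of at most $|G|$ commutators. So $\omega$ needs at most $2|G|^3$ pairs of factors, and $\phi(x)\phi(y)$ needs one more.
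\end{IEEEproof}

A team can send only data that all its members already know, so its rate must be small. The next lemma lets ordinary pairs of users take almost all of the rate.

\begin{lemma}\label{lem:mix}
Let $g$ be uniform on $G$, let $c$ be uniform on the cyclic group $\langle g\rangle$, and let $X\in G$ be independent of $(g,c)$. Then $\Delta(cX|g)\le\big(1-\frac1{8|G|}\big)\Delta(X)$.
\end{lemma}

\begin{IEEEproof}
We use nats. Let $\mu$ be the law of $X$ and $U$ the uniform law. Given $g$, the variables $c$ and $cg$ have the same law. So the deficiency of $cX$ is at most that of $(\mu+g\mu)/2$, which by Pinsker's inequality is at most $\Delta(X)-\|\mu-g\mu\|_1^2/8$. By convexity, $\E\|\mu-g\mu\|_1^2\ge\|\mu-U\|_1^2$. Finally, $\Delta(X)\le|G|\,\|\mu-U\|_2^2\le|G|\,\|\mu-U\|_1^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:exchange}
Suppose that $G$ is abelian or that \eqref{eq:L} holds. Let $R=C_0/(L-1)>0$ and $0<\eta<1$. There is a scheme with $n$ uplink uses that publishes at most $nC_0$ bits, and in which the users exchange messages of $\lfloor(1-\eta)nR\rfloor$ bits each.
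\end{lemma}

\begin{IEEEproof}
Users without a task send the identity. If $G$ is abelian, apply Theorem~\ref{thm:code} to the pairs $\{i,i+1\}$ in turn. The resulting chain of links lets every user decode, as in~\cite{source}. Now assume \eqref{eq:L}.

\emph{Streams.} We use a \emph{team stream} $z\in\mathcal A$ and $r$ \emph{pair streams} $c_j\in\langle g_j\rangle$, positioned so that
\begin{equation}\label{eq:product}
Y_0=c_1\cdots c_{r-1}\,\phi(z)\,c_rN_0.
\end{equation}
In Theorem~\ref{thm:code}, we order the team stream first and the pair streams in one of their $r$ cyclic orders. We time-share uniformly over these orders and over all $(g_1,\dots,g_r)\in G^r$. Let $\rho_0$ be the average rate of the team stream, and $\rho_j$ that of pair stream $j$.

Since $\phi(z)$ is uniform, so is $Y_0$. The chain rule then gives $\sum_{j=0}^r\rho_j=C_0$. Applying Lemma~\ref{lem:mix} $r-1$ times gives
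\[
\rho_0=\Delta(Y_0|z,g_1,\dots,g_r)\le\Big(1-\frac1{8|G|}\Big)^{r-1}C_0\le\frac{C_0}L<R.
\]

Let $C_*=I(c;cN_0|g)$, with $(g,c)$ as in Lemma~\ref{lem:mix}. Given all inputs except $c_j$, the output is equivalent to $\beta^{-1}c_j\beta N_0$, where $\beta$ is the known product of the inputs to the right of $c_j$. The element $\beta^{-1}g_j\beta$ is uniform. So stream $j$ has average rate $C_*$ when it is ordered last. In any other position its rate is at most $C_*$, since the inputs are independent. Thus $C_*/r\le\rho_j\le C_*$ and $rC_*\ge C_0-\rho_0\ge C_0/2$. By \eqref{eq:L},
\begin{equation}\label{eq:gap}
\rho_j\ge\frac{C_0}{2r^2}\ge(2w+4)R,\qquad1\le j\le r.
\end{equation}

\emph{Positions.} Let edge $0$ be the pair of users $\{1,2\}$, with demand $R-\rho_0$. For $1\le i\le L-2$, let edge $i$ be $\{i,i+2\}$, with demand $R$. The demands sum to $\rho_1+\dots+\rho_r$. Lay them out, in order, as consecutive half-open intervals starting at $0$.

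A \emph{pass} is a period of time, parametrized by $\theta\in[0,1)$. At time $\theta$, pair stream $j$ is run by the edge whose interval contains $\rho_1+\dots+\rho_{j-1}+\theta\rho_j$. This assignment is constant on each of finitely many time intervals, and we do the time-sharing within each of them. Every edge receives a total rate equal to its demand.

By \eqref{eq:gap}, the edges of consecutive streams always differ in index by at least $2w+4$. So they are disjoint, correctly ordered, and separated by at least $2w+1$ users. Between the edges of streams $r-1$ and $r$, pick $2w$ consecutive users starting with an odd one. They send the factors in Lemma~\ref{lem:team}. The odd users act as one party of the team stream, and the even users as the other. This realizes \eqref{eq:product}, provided that each team has a common string to send.

\emph{Messages.} Split each message into $P$ batches and make $P+1$ passes, with dummy strings where a batch does not exist. In pass $v$, the edges $\{i,i+2\}$ link their $v$-th batches, segment by segment. After this pass, the odd users know each other's $v$-th batches, and so do the even users. In pass $v+1$, the team stream and edge $0$ together link the $v$-th batches of users 1 and 2. This is possible because their rates sum to $R$, and these two batches are now known to the respective teams. Every user can then decode all $v$-th batches.

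The rate loss is below $\eta R$ if $P$ is large and the loss in Theorem~\ref{thm:code} is small. At most $C_0$ bits are published per channel use.
\end{IEEEproof}

\subsection{Downlink}\label{downlink}
We now replace free publication by the downlink. We use the rate splitting of~\cite{source} and the decoding with side information of Tuncel~\cite{tuncel}.

Suppose that \eqref{eq:region} holds strictly, and write $R_i=R_{\min}+R'_i$. In an initial round, the users take turns to send their excess parts, of $nR'_i$ bits, to the relay at rate $(1-\eta)C_0$. They exchange the remaining $nR_{\min}$ bits each by Lemma~\ref{lem:exchange}. Up to rounding, the number of uplink uses is
\[
n\,\frac{\sum_iR'_i+(L-1)R_{\min}}{(1-\eta)C_0}=n\,\frac{\max_iR_i^c}{(1-\eta)C_0}<n
\]
for small $\eta$. At most $n(L-1)R_{\min}/(1-\eta)$ bits are published.

Suppose that round $s$ accounts for a fraction $\lambda_s$ of the published bits. The relay appends to its string a fraction $\lambda_s$ of every excess part. It sends the result in $\lambda_sn$ downlink uses, with a codebook drawn i.i.d.\ from $p(x_0)$. (If $R_{\min}=0$, it sends the excess parts in one round.) User $i$ searches only the codewords consistent with its own excess part. These have asymptotic rate at most
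\[
\frac{(L-1)R_{\min}}{1-\eta}+\sum_{j\ne i}R'_j\le\frac{R_i^c}{1-\eta}<I(X_0;Y_i)
\]
for small $\eta$. So joint typicality decoding is reliable.

To use both links at once, divide time into frames of $n$ channel uses. Each frame has one uplink slot and one downlink slot for every round. Run $F$ copies of the scheme, where copy $f$ uses uplink slot $s$ of frame $f+2s$ and downlink slot $s$ of frame $f+2s+1$. This respects causality and takes $F+O(1)$ frames, so the rate loss vanishes as $F$ grows. For fixed $F$, the error probability vanishes with $n$, and we can fix a good realization of the codes.

\subsection{The Capacity}
\begin{theorem}\label{thm:cap}
Consider an $L$-user MWRC over a finite group $G$, with any noise distribution and any discrete memoryless downlink. If \eqref{eq:L} holds, or if $G$ is abelian, then the capacity region is the set of rate tuples that satisfy \eqref{eq:region} for some $p(x_0)$.
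\end{theorem}

\begin{IEEEproof}
The converse is Theorem~\ref{thm:ub}. For achievability, multiply a tuple satisfying \eqref{eq:region} by a factor slightly below $1$. If every $R_i^c$ is positive, all constraints become strict and Sec.~\ref{downlink} applies. If some $R_i^c=0$, only user $i$ has a message, and the relay decodes it and forwards it to the others.
\end{IEEEproof}

\section{Two Users over a Non-Solvable Group}\label{two}
\begin{theorem}\label{thm:two}
Let $L=2$ and let $G$ be a finite non-solvable group. There is a distribution $\nu$ such that, for the group downlink with $N_0,N_1,N_2\sim\nu$, the cut-set point $(C_0,C_0)$ lies outside the capacity region. If $G$ has a non-abelian minimal normal subgroup, then for every sufficiently small $\varepsilon>0$ one can take the noise that is uniform with probability $\varepsilon$ and is the identity otherwise.
\end{theorem}

It suffices to prove the last sentence. Indeed, a non-solvable group has a quotient with such a subgroup. Lift the noise from the quotient, making it uniform within cosets. Each receiver then sees the quotient channel, plus randomness that it could generate itself. Neither $C_0$ nor the capacity region changes.

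So let $K\cong T^m$ be normal in $G$, with $T$ non-abelian simple. We view the uniform noise symbols as erasures. We show that, at the cut-set point, a transmitted symbol can help to repair only a bounded number of erasures. But the code is nearly independent of the erasure positions, and this forces some symbols to help with many.

\subsection{Two Entropy Inequalities}
For independent $\xi,\zeta$ in a finite group, put
\[
d(\xi,\zeta)=2H(\xi\zeta)-H(\xi)-H(\zeta)=I(\xi;\xi\zeta)+I(\zeta;\xi\zeta)\ge|H(\xi)-H(\zeta)|.
\]
This is a form of the entropic Ruzsa distance~\cite{ruzsa,ggmt}. The next lemma combines Gowers's quasirandomness argument~\cite{gowers} with the density-restoring partition of G\"o\"os, Pitassi, and Watson~\cite{gpw}.

\begin{lemma}\label{lem:growth}
There is $\kappa=\kappa(T)>0$ with the following property. If $a,b\in T^J$ are independent and $\Delta(a_F)\le|F|/4$ for all $F\subseteq J$, then $d(a,b)$ and $d(b,a)$ are at least $\kappa\Delta(a)$.
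\end{lemma}

\begin{IEEEproof}
By inversion, it suffices to treat $d(a,b)$. Call $b$ \emph{spread} if $\Pr\{b_F=y\}\le(\sqrt2/|T|)^{|F|}$ for all $F$ and $y$.

First let $b$ be spread. An irreducible unitary representation $\psi$ of $T^J$ that is nontrivial exactly on the coordinates in $F$ has dimension at least $2^{|F|}$. Parseval's identity on $T^F$ gives
\[
2^{|F|}\|\E\psi(b)\|_{\rm op}^2\le|T|^{|F|}\sum_y\Pr\{b_F=y\}^2\le2^{|F|/2}.
\]
For a function $f$ on $T^J$, let $f_F$ be its projection onto these representations, which is its Efron--Stein component on $F$. The general hypercontractivity theorem~\cite[Ch.~10]{odonnell} gives $s\in(1,2)$, depending only on $|T|$, such that $\sum_F2^{-|F|/4}\|f_F\|_2^2\le\|f\|_s^2$ under the uniform measure. So, for an independent uniform $u$ and $f,g\ge0$,
\[
\E f(u)g(ub)\le\sum_F2^{-|F|/4}\|f_F\|_2\|g_F\|_2\le\|f\|_s\|g\|_s.
\]
Let $f^s$ and $g^s$ be the densities of $a$ and $ab$. The divergence of $(a,ab)$ from $(u,ub)$ is $\Delta(a)$. The variational formula for divergence, with test function $\log(fg)$, gives $\Delta(a)\ge(\Delta(a)+\Delta(ab))/s$. With $\kappa=2-s$, we obtain
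\begin{equation}\label{eq:contract}
\Delta(ab)\le(1-\kappa)\Delta(a)\qquad\text{for spread $b$ and every independent $a$.}
\end{equation}

For general $b$, partition its support greedily. Conditional on the set that remains, choose a maximal $F$, possibly empty, for which some value $y$ has $\Pr\{b_F=y\}\ge(\sqrt2/|T|)^{|F|}$. Remove the part $\{b_F=y\}$ and repeat. On this part, $b_F$ is constant, and $b_{F^c}$ is spread by maximality. The part has probability at least $q(\sqrt2/|T|)^{|F|}$, where $q$ is the probability that remained. Since $\E\log(1/q)\le\int_0^1\log(1/x)\,dx<2$, the index $Z$ of the part satisfies
\[
H(Z)\le(\log|T|-\tfrac12)\E|F|+2.
\]
Conditional on a part, $\Delta(b)=|F|\log|T|+\Delta(b_{F^c})$ and $\Delta(ab)=\Delta(a_F)+\Delta((ab)_{F^c}|a_F)$. The last term is at most $\Delta(b_{F^c})$, and by \eqref{eq:contract} it is also at most $(1-\kappa)\Delta(a_{F^c}|a_F)$. Now $d=\Delta(a)+\Delta(b)-2\Delta(ab)$, and conditioning on $Z$ raises $d$ by at most $H(Z)$ on average. Therefore
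\[
d(a,b)+2\ge\E\big[|F|/2-\Delta(a_F)+\kappa\Delta(a_{F^c}|a_F)\big]\ge\kappa\Delta(a).
\]
The hypothesis on $a$ is preserved by concatenating independent copies. Applying the last inequality to many copies removes the additive constant.
\end{IEEEproof}

\begin{lemma}\label{lem:local}
Fix a finite group $G_0$, a finite set $J$, and $\theta>0$. There is a constant $M$ with the following property. Let $(\xi,a)$ and $(\zeta,b)$ be independent in $G_0\times T^J$, with $I(a_\tau;\xi|a_{J\setminus\tau})\ge1/16$ for every $\tau\in J$. Then
\[
H(a|\xi)\le\theta|J|+M\big[d((\xi,a),(\zeta,b))+\Delta(a)\big].
\]
\end{lemma}

\begin{IEEEproof}
The admissible laws form a compact set, so it suffices to show that $H(a|\xi)=0$ when the bracket vanishes.

If $d(X,X')=0$, the law of $Xx'$ is the same for all $x'$ in the support of $X'$. So the law of $X$ is right-invariant under the group $\Gamma$ generated by the ratios $x'x''^{-1}$ of support points. Then $H(X)\ge\log|\Gamma|\ge H(X')=H(X)$, so $X$ is uniform on a left coset of $\Gamma$.

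Apply this to $X=(\xi,a)$. Since $\Delta(a)=0$, the group $\Gamma$ projects onto $T^J$. Hence $\Gamma\cap(\{1\}\times T^J)$ is normal in $T^J$, and so equals $T^F$ for some $F\subseteq J$. Given $\xi$, the variable $a$ is uniform on a coset of $T^F$. Any $\tau\in F$ would have $I(a_\tau;\xi|a_{J\setminus\tau})=0$. So $F$ is empty.
\end{IEEEproof}

\subsection{Codes That Approach the Cut-Set Point}
Put $h=H(\nu)=O(\varepsilon\log(1/\varepsilon))$ and $C=\log|G|-h$. Suppose that a sequence of codes has vanishing error and rates tending to $(C,C)$. From now on, constants in $O(\cdot)$ depend only on $G$, and $n$ is taken large after $\varepsilon$ has been fixed.

Write $A_t=X_1[t]$, $B_t=X_2[t]$, $S_t=A_tB_t$, $V_t=X_0[t]$, $W=(W_1,W_2)$, and $M_i=(W_i,N_i^n)$. Then $A_t$ is a function of $(M_1,V^{t-1})$, and $B_t$ is a function of $(M_2,V^{t-1})$.

Fix an integer $k>16\log|G|$ depending only on $G$, and let $p=\varepsilon/k$. Generate the uplink noise from i.i.d.\ labels $\Lambda_t\in\{0,\dots,k\}$, where each nonzero label has probability $p$. The noise $N_0[t]$ is the identity if $\Lambda_t=0$, and is uniform otherwise. Put $\Omega=(S^n,Y_0^n,\Lambda^n)$.

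\begin{lemma}\label{lem:tight}
The quantities $I(M_1;\Omega)$, $I(M_2;\Omega)$, $I(\Lambda^n;M_1,M_2,V^n)$, and $H(S^n|Y_0^n)$ are $o(n)$. Both $\sum_t\Delta(A_t|A^{t-1},B^{t-1},Y_0^{t-1})$ and $\Delta(A^n|V^n)$ are at most $2hn$.
\end{lemma}

\begin{IEEEproof}
We first record a fact. Let $Z_t=X_tN_t$ with $N^n$ i.i.d.\ $\nu$, and let $Q$ be any discrete variable. Then
\begin{equation}\label{eq:denoise}
I(N^n;X^n,Q)=o(n)\ \text{ and }\ H(Z^n|Q)\le nh+o(n)\quad\Longrightarrow\quad H(X^n|Q)=o(n).
\end{equation}
To see this, let $\mu_t$ be the law of $X_t$ given $(Z^{t-1},Q)$. The first hypothesis gives $\sum_tI(N_t;X_t,Z^{t-1},Q)=o(n)$. By Pinsker's inequality and continuity, $H(Z^n|Q)=\sum_t\E H(\mu_t*\nu)+o(n)$. The translates of $\nu$ are distinct, so $H(\mu*\nu)>h$ unless $\mu$ is a point mass. By compactness, $H(X^n|Z^n,Q)\le\sum_t\E H(\mu_t)=o(n)$. Also $I(X^n;Z^n|Q)=H(Z^n|Q)-H(N^n|X^n,Q)=o(n)$. This proves \eqref{eq:denoise}.

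By Fano's inequality,
\begin{equation}\label{eq:fano}
nC-o(n)\le I(W_2;Y_1^n|W_1)\le I(W_2;V^n|M_1)\le I(W_2;Y_0^n|M_1).
\end{equation}
On the other hand,
\[
nC\ge I(M_1,M_2;Y_0^n)=I(M_1;Y_0^n)+I(W_2;Y_0^n|M_1)+I(N_2^n;Y_0^n|M_1,W_2).
\]
These inequalities, and those with the users exchanged, give $I(M_i;Y_0^n)=o(n)$ and $I(N_1^n;V^n,W)=o(n)$.

By \eqref{eq:fano}, $H(Y_1^n|W)\le nh+o(n)$. So \eqref{eq:denoise}, applied to the downlink, gives $H(V^n|W)=o(n)$. Hence $I(\Lambda^n,N_0^n;M_1,M_2,V^n)=o(n)$. Again by \eqref{eq:fano}, $H(Y_0^n|V^n)=H(Y_0^n)-H(V^n)\le nh+o(n)$. So \eqref{eq:denoise}, applied to the uplink, gives $H(S^n|Y_0^n)\le H(S^n|V^n)=o(n)$. Given $N_0^n$, the labels are independent of everything else. Thus $I(M_i;\Omega)\le I(M_i;Y_0^n)+H(S^n|Y_0^n)=o(n)$.

Finally, the chain rule gives
\[
nC-o(n)\le I(M_1;A^n,Y_0^n|M_2)\le\sum_tH(A_t|A^{t-1},B^{t-1},Y_0^{t-1})
\]
and
\[
H(A^n|V^n)\ge I(M_1;A^n,Y_0^n)-I(M_1;Y_0^n)\ge\sum_tH(A_t|A^{t-1},Y_0^{t-1})-o(n).
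\]
These imply the last two claims.
\end{IEEEproof}

\subsection{Revealing the Inputs}
Fix representatives for the cosets of $K$. When $\Lambda_t\ne0$, write $A_t=\alpha A'_t$ and $B_t=B'_t\beta$, where $\alpha,\beta$ are representatives and $A'_t,B'_t\in T^m$. Such a time has $m$ \emph{cells} $\tau$, each of \emph{class} $\Lambda_t$. Cell $\tau$ holds the corresponding coordinates $a_\tau$ of $A'_t$ and $b_\tau$ of $B'_t$.

For the analysis, we build a transcript and maintain a set of \emph{hidden} cells, initially empty. To \emph{open} a set $F$ of hidden cells is to reveal $(a_F,b_F)$, after which they are no longer hidden. Within a step, entropies are computed given the value of the transcript so far. Ties are broken by a fixed rule.

Let $c\in(0,1/16]$ be a parameter. User 1 is \emph{balanced} if $\Delta(a_F)\le c|F|$ for all sets $F$ of hidden cells, and similarly for user 2 with $b_F$. At time $t$, do the following.
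\begin{enumerate}
\item Reveal $\Lambda_t$, and also $Y_0[t]$ if $\Lambda_t\ne0$. Put $(\xi,\zeta)=(A_t,B_t)$ if $\Lambda_t=0$, and $(\xi,\zeta)=(A_tK,B_tK)$ otherwise.
\item Let $J_t$ maximize $I(a_J;\xi)-|J|/16$ over sets $J$ of hidden cells. In one move, reveal $(\xi,\zeta)$ and open $J_t$. Then add the cells of time $t$, if any, to the hidden set.
\item The users take turns, starting with user 2, until both are balanced. A turn of user 2 repeatedly opens a nonempty set maximizing $\Delta(b_F)/|F|$, for as long as user 2 is not balanced. A turn of user 1 is defined likewise.
\end{enumerate}
Let $\Pi_t$ be the transcript after time $t$. It determines $Y_0^t$, and hence $V^{t+1}$.

Step 1 reveals randomness independent of $(M_1,M_2,\Pi_{t-1})$. Given the transcript, every other move reveals a pair $(X,X')$ of group elements, where $X$ is a function of $M_1$ and $X'$ is a function of $M_2$. So $M_1$ and $M_2$ are always conditionally independent. Call $d(X,X')$ the \emph{cost} of the move.

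The product $XX'$ is a function of $\Omega$ and the transcript. Hence
\[
I(M_1;\Omega)=I(X;\Omega)+I(M_1;\Omega|X)\ge I(X;XX')+I(M_1;\Omega|X,X'),
\]
and likewise for $M_2$. Step 1 reveals a function of $\Omega$, and does not raise $I(M_i;\Omega)$ on average. Telescoping and using Lemma~\ref{lem:tight}, we get
\begin{equation}\label{eq:budget}
\E[\text{total cost}]\le I(M_1;\Omega)+I(M_2;\Omega)=o(n).
\end{equation}

The choice of $J_t$ gives $|J_t|\le16\log|G|<k$. It also gives
\begin{equation}\label{eq:max}
I(a_\tau;\xi|a_{J_t\setminus\tau})\ge\tfrac1{16}\quad(\tau\in J_t),\qquad I(a_F;\xi|a_{J_t})\le\tfrac1{16}|F|\quad(F\text{ hidden before step 2}).
\end{equation}
Just before step 2, define $u_t=H(a_{J_t}|\xi)$ and $v_t=I(a_{\rm hidden};\xi|a_{J_t})$. Let $\Sigma$ be the number of cells that are ever opened in step 3 or are still hidden at the end.

\begin{lemma}\label{lem:cells}
For some $c=c(G,\varepsilon)$, each of $\E\Sigma$, $\sum_t\E u_t$, and $\sum_t\E v_t$ is $O(\varepsilon h)n$.
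\end{lemma}

\begin{IEEEproof}
The expected total number of cells is $m\varepsilon n$, and this bounds $\sum_t\E|J_t|$. Apply Lemma~\ref{lem:local} with $\theta=h$, using a constant $M\ge1$ that works for $G_0\in\{G,G/K\}$ and all $|J|<k$. Take $c=\min\{1/16,h/M\}$. Before step 2, user 1 is balanced, so $\Delta(a_{J_t})\le c|J_t|$. Then \eqref{eq:budget} and \eqref{eq:max} give $\sum_t\E u_t\le2hm\varepsilon n+o(n)$.

Next, consider the first turn at time $t$, and condition on the transcript after step 1. By balance, \eqref{eq:max}, and the chain rule, every fixed set $F$ of cells hidden after step 2 satisfies
\begin{equation}\label{eq:passive}
\Delta(a_F|\xi,a_{J_t})\le|F|/8+e_t,\qquad e_t=c|J_t|+\ind\{\Lambda_t\ne0\}\Delta(A_t|A^{t-1}).
\end{equation}
The second term of $e_t$ accounts for the new cells.

By conditional independence, the sets opened in user 2's turn are functions of $M_2$ alone, and so are independent of $M_1$. Condition on $M_2$ and apply \eqref{eq:passive} to their union. By the chain rule, the sum of the successive conditional deficiencies $\Delta(a_F)$ over the turn has mean at most $(n_-+n_+)/8+e_t$. Here $n_-$ is the expected number of cells opened in moves with $\Delta(b_F)/|F|\le1/4$, and $n_+$ is the expected number opened in the other moves.

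Let $\chi$ be the expected cost of the turn. In a move of the first kind, maximality of the ratio allows Lemma~\ref{lem:growth} to be applied to $b_F$. So $\chi\ge\kappa cn_-$. Every move costs at least $\Delta(b_F)-\Delta(a_F)$, so also $\chi\ge n_+/4-(n_-+n_+)/8-e_t$. Together,
\[
n_-+n_+\le\Big(\frac2{\kappa c}+8\Big)\chi+8e_t.
\]
At the start of each later turn, the other user is balanced. Conditioning on the transcript at that point gives the same bound with $e_t$ replaced by $0$.

The transcript $\Pi_{t-1}$ is a function of $(A^{t-1},B^{t-1},Y_0^{t-1},\Lambda^{t-1})$, and $\Lambda^{t-1}$ is independent of $A_t$ given the first three of these. So Lemma~\ref{lem:tight} gives $\sum_t\E e_t\le cm\varepsilon n+2\varepsilon hn$. By \eqref{eq:budget}, step 3 opens $O(\varepsilon h)n$ cells on average.

For the final hidden set $F$, balance and independence give $(\log|T|-c)|F|\le H(a_F)\le H(a_Fb_F)$. The mean of the right side is at most $H(S^n|Y_0^n)=o(n)$. This proves the bound on $\E\Sigma$.

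Finally, follow the entropy $H(a_{\rm hidden})$, which starts at $0$ and is nonnegative. A new cell raises it by at most $\log|T|$. On average, the move in step 2 lowers it by $H(a_{J_t})+v_t\ge(\log|T|-c)|J_t|+v_t$, and the other moves do not raise it. So $\sum_t\E v_t\le\E\Sigma\,\log|T|+cm\varepsilon n$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:two}}
Marton's inequality~\cite{marton} states that a law $Q$ on sequences of length $n$ can be coupled with a product law $P$ so that the expected Hamming distance is at most $\sqrt{nD(Q\|P)/2}$. Apply it to $\Lambda^n$, conditionally on $(A^n,V^n)$. By Lemma~\ref{lem:tight}, we obtain labels $\tilde\Lambda^n$ that have the same law as $\Lambda^n$, are \emph{exactly} independent of $(A^n,V^n)$, and satisfy $\sum_t\Pr\{\tilde\Lambda_t\ne\Lambda_t\}=o(n)$. By Fano's inequality, $H(\tilde\Lambda^n|\Lambda^n)=o(n)$, and so $I(M_1;\Omega,\tilde\Lambda^n)=o(n)$.

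For $j\ge1$, let $O_t^j$ be $A_tK$ if $\Lambda_t=j$, and $A_t$ otherwise. Define $\tilde O_t^j$ in the same way from $\tilde\Lambda_t$, and put $O_t^0=\tilde O_t^0=A_t$. For $0\le j\le k$, consider three conditional laws of $A_t$:
\begin{align*}
P_t^j&\quad\text{given }(V^n,\tilde\Lambda^n,\tilde O^j_{<t}),\\
Q_t^j&\quad\text{given }(\Pi_{t-1},O^j_{<t}),\\
R_t^j&\quad\text{given }(\Omega,\tilde\Lambda^n,\Pi_{t-1},O^j_{<t},\tilde O^j_{<t}).
\end{align*}
Put $\delta_t=\log|G|-H(P_t^0)$ and $x_t^j=(H(P_t^j)-H(P_t^0))_+$. Thus $x_t^j\in[0,\delta_t]$ measures how much $A_t$ helps to repair class $j$. The variable $\delta_t$ is a function of $(A^n,V^n)$, and $\sum_t\E\delta_t=\Delta(A^n|V^n)\le2hn$.

\emph{Step 1: the three laws are close.} Suppose that a weak observer knows $\mathcal W$ and a strong observer knows $\mathcal S$, which determines $\mathcal W$. By the chain rule, the quantity $I(M_1;\mathcal S|\mathcal W)$ obeys three rules.
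\begin{itemize}
\item Showing both observers a function $O$ of $(M_1,\mathcal W)$ lowers it by $I(O;\mathcal S|\mathcal W)$.
\item Showing the weak observer a function of $\mathcal S$ does not raise it.
\item Showing the strong observer a variable $Z$ raises it by at most $H(Z|\mathcal S)$.
\end{itemize}
Let the strong observer be that of $R^j$, and the weak observer that of $Q^j$ or $P^j$. In both cases the quantity starts at $o(n)$.

For $Q^j$, at time $t$ show the weak observer the variables of step 1. Then show $O_t^j$ to both, and $\tilde O_t^j$ to the strong observer. The latter adds $o(n)$ in total. Opened values $a_\tau$ are shown to both. User 2's revealed values are then known to the strong observer through $\Omega$, and are passed to the weak one.

For $P^j$, first show $\tilde O_t^j$ to both. Then show the strong observer $O_t^j$, which determines $\xi$, followed by the opened values $a_\tau$. Together with $\Omega$, these determine $\Pi_t$. The total increase is at most $o(n)+\sum_t\E u_t+\E\Sigma\,\log|T|=O(\varepsilon h)n$.

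Let $\ind_t$ be the indicator of $\Lambda_t=\tilde\Lambda_t=0$. On this event, the first symbol shown to both observers is $A_t$. Adding up the decreases gives
\begin{equation}\label{eq:close}
\sum_t\E\,\ind_t\big[D(R_t^j\|Q_t^j)+D(R_t^j\|P_t^j)\big]=O(\varepsilon h)n.
\end{equation}
For $P^j$, the final value of $I(M_1;\mathcal S|\mathcal W)$ is also $O(\varepsilon h)n$. The sequence $A^n$ is a function of $(M_1,V^n)$, and the strong observer finally knows all of it except the hidden cells. Hence
\begin{equation}\label{eq:repair}
H(A^n|V^n,\tilde\Lambda^n,\tilde O^1_{\le n})=O(\varepsilon h)n.
\end{equation}

\emph{Step 2: few symbols help all $k$ classes.} Let $\Lambda_t=0$. Since $|J_t|<k$, some class $j\ge1$, determined by $\Pi_{t-1}$, has no cell in $J_t$. Given $\Pi_{t-1}$, the mean of $D(Q_t^0\|Q_t^j)$ is the information between $A_t$ and the hidden $a_\tau$ of class $j$, given the other hidden $a_\tau$. By the chain rule, it is at most $v_t$.

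The squared Hellinger distance $\|\sqrt P-\sqrt Q\|_2^2$ is at most $D(P\|Q)$. Use the triangle inequality along $P^0_t,R^0_t,Q^0_t,Q^j_t,R^j_t,P^j_t$. Then \eqref{eq:close} and Lemma~\ref{lem:cells} give
\begin{equation}\label{eq:hell}
\sum_t\E\,\ind_t\min_{1\le j\le k}\Big\|\sqrt{P_t^0}-\sqrt{P_t^j}\Big\|_2^2=O(\varepsilon h)n.
\end{equation}

For any laws $P,Q$ on $G$,
\[
H(Q)-H(P)\le O(1)\sqrt{\log|G|-H(P)}\ \|\sqrt P-\sqrt Q\|_2.
\]
Indeed, if $\min_gP(g)\ge1/(2|G|)$, this follows from $H(Q)-H(P)\le\sum_g(P(g)-Q(g))\log(|G|P(g))$ and Pinsker's inequality. Otherwise the first square root is bounded below, and entropy is a Lipschitz function of $\sqrt P$.

Combine this with \eqref{eq:hell} by the Cauchy--Schwarz inequality. The times with $\ind_t=0$ contribute at most $\varepsilon\sum_t\E\delta_t+o(n)$. We obtain
\begin{equation}\label{eq:upper}
\sum_t\E\min_{1\le j\le k}x_t^j=O(h\sqrt\varepsilon)n.
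\end{equation}

\emph{Step 3: many symbols help all $k$ classes.} Since $\tilde\Lambda^n$ is independent of $(A^n,V^n)$,
\begin{align*}
H(A^n|V^n)&=\sum_t\E\,\ind\{\tilde\Lambda_t\ne1\}H(P_t^0)+p\Big(n\log|G|-\sum_t\E\delta_t\Big),\\
H(\tilde O^1_{\le n}|V^n,\tilde\Lambda^n)&\le\sum_t\E\,\ind\{\tilde\Lambda_t\ne1\}H(P_t^1)+pn\log|G/K|.
\end{align*}
The difference of the left sides is the entropy in \eqref{eq:repair}. So
\begin{equation}\label{eq:lower}
\sum_t\E x_t^1\ge pn\log|K|-O(\varepsilon h)n.
\end{equation}

We finish with an averaging argument in the style of Katona~\cite{katona}. Split the label $0$ of $\tilde\Lambda_t$ independently at random, so that there are $r=\lfloor1/p\rfloor$ nonzero labels, each of probability $p$. Define $x_t^j$ as before for all $j\le r$. Given $(A^n,V^n)$, these variables are exchangeable.

Let $n_t(s)=|\{j:x_t^j>s\}|$ and $y_t=\big(\sum_{j=1}^rx_t^j-k\delta_t\big)_+/r$. Averaging over all $k$-subsets of the classes and using Jensen's inequality, we have
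\[
\E\min_{1\le j\le k}x_t^j=\E\int_0^{\delta_t}\frac{\binom{n_t(s)}k}{\binom rk}\,ds\ge\E\int_0^{\delta_t}\Big(\frac{(n_t(s)-k)_+}r\Big)^kds\ge\E\frac{y_t^k}{\delta_t^{k-1}},
\]
where $0/0=0$. Since $\log|K|>5$, $1/r\le2p$, and $\varepsilon=kp$, \eqref{eq:lower} gives $\sum_t\E y_t\ge pn$ for small $\varepsilon$. By H\"older's inequality,
\[
\sum_t\E\min_{1\le j\le k}x_t^j\ge\frac{(pn)^k}{(2hn)^{k-1}}.
\]
Comparing with \eqref{eq:upper}, we get $(\varepsilon/h)^k=O(\sqrt\varepsilon)$. But $h=O(\varepsilon\log(1/\varepsilon))$ and $k$ is fixed, so this is false for all sufficiently small $\varepsilon$. This proves Theorem~\ref{thm:two}.\hfill$\blacksquare$

\section{Comparison of Coding Strategies}\label{compare}
Consider the group downlink with $C_i=C$ for all $i$. If the relay decodes every message, the common rate is at most $C/L$, whereas the cut-set bound is $C/(L-1)$. Over a finite field, the strategy of~\cite{source} attains the bound with two active users at a time and without feedback. Theorem~\ref{thm:two} shows that its building block, a two-user exchange at rate $C$, need not exist over a non-solvable group. Theorem~\ref{thm:cap} attains the bound for large $L$ by letting many pairs transmit at once, each within a cyclic subgroup, while two teams use the small remainder of the uplink capacity.

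For a non-solvable group such as $A_5$, the tightness of the cut-set bound therefore depends on the number of users. We have not optimized $L_0(G)$ or quantified the gap in Theorem~\ref{thm:two}. We also leave open the case of two users over solvable non-abelian groups, and the range $3\le L<L_0(G)$ for non-abelian groups.

\begin{thebibliography}{99}
\bibitem{gunduz} D. G\"und\"uz, A. Yener, A. Goldsmith, and H. V. Poor, ``The multiway relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 1, 2013.
\bibitem{source} L. Ong, S. J. Johnson, and C. M. Kellett, ``The capacity of a class of multi-way relay channels,'' arXiv:1111.3395.
\bibitem{ojk11} L. Ong, S. J. Johnson, and C. M. Kellett, ``The capacity region of multiway relay channels over finite fields with full data exchange,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 5, 2011.
\bibitem{km} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 2, 1979.
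\bibitem{ng} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 10, 2007.
\bibitem{pairwise} L. Ong, S. J. Johnson, and C. M. Kellett, ``Optimal coding functions for pairwise message sharing on finite-field multi-way relay channels,'' arXiv:1301.4730.
\bibitem{three} L. Ong, G. Lechner, S. J. Johnson, and C. M. Kellett, ``The three-user finite-field multi-way relay channel with correlated sources,'' \emph{IEEE Trans. Commun.}, vol. 61, no. 8, 2013.
\bibitem{balanced} L. Ong and R. Timo, ``A multiway relay channel with balanced sources,'' arXiv:1605.09493.
\bibitem{det} L. Ong and S. J. Johnson, ``The capacity region of restricted multi-way relay channels with deterministic uplinks,'' arXiv:1205.5602.
\bibitem{cf} G. Como and F. Fagnani, ``The capacity of finite abelian group codes over symmetric memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 5, 2009.
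\bibitem{sp} A. G. Sahebi and S. S. Pradhan, ``Abelian group codes for source coding and channel coding,'' arXiv:1305.1598.
\bibitem{hsp} M. Heidari, F. Shirani, and S. S. Pradhan, ``How to compute modulo prime-power sums?'' arXiv:1708.00665.
\bibitem{spna} A. G. Sahebi and S. S. Pradhan, ``Asymptotically good codes over non-abelian groups,'' arXiv:1202.0863.
\bibitem{fy} S. L. Fong and R. W. Yeung, ``Feedback enlarges capacity region of two-way relay channel,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{foschini} G. J. Foschini, ``Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas,'' \emph{Bell Labs Tech. J.}, vol. 1, no. 2, 1996.
\bibitem{mr} W. D. Maurer and J. L. Rhodes, ``A property of finite simple non-abelian groups,'' \emph{Proc. Amer. Math. Soc.}, vol. 16, 1965.
\bibitem{barrington} D. A. Barrington, ``Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$,'' \emph{J. Comput. Syst. Sci.}, vol. 38, 1989.
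\bibitem{ruzsa} I. Z. Ruzsa, ``Sumsets and entropy,'' \emph{Random Structures Algorithms}, vol. 34, 2009.
\bibitem{ggmt} W. T. Gowers, B. Green, F. Manners, and T. Tao, ``Marton's conjecture in abelian groups with bounded torsion,'' arXiv:2404.02244.
\bibitem{gowers} W. T. Gowers, ``Quasirandom groups,'' \emph{Combin. Probab. Comput.}, vol. 17, 2008.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' arXiv:1703.07666.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{marton} K. Marton, ``Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration,'' \emph{Ann. Probab.}, vol. 24, 1996.
\bibitem{katona} G. O. H. Katona, ``A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem,'' \emph{J. Combin. Theory Ser. B}, vol. 13, 1972.
\end{thebibliography}

\end{document}
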